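\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Sharp Sampling Rates for Sub-Nyquist Cyclic Spectrum Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cyclostationary detection lets a cognitive radio separate transmissions from stationary noise. Cohen and Eldar showed that the cyclic spectrum of a signal occupying $K$ out of $N$ spectral slices is determined by any full spark sampler with $M>8K/5$ channels. We find the exact threshold under the same hypothesis. For large $N$, it is $M\ge(4K+2)/3$ for the supports in their theorem, and $M\ge K+2$ when the column structure of their model is used as well. The rate thus drops from $8/5$ of the Landau rate to the Landau rate plus two channels. Without sparsity, $M\ge(N+7)/2$ suffices, in place of $M>4N/5$. We then show that a suitable sampler needs far fewer channels. An explicit set of multicoset delays, which lie off the Nyquist grid, succeeds with $M\ge\sqrt{6K}+9$ for every $N$. For $N\ge2K$, no choice of delays succeeds unless $M(M+1)\ge6K$. Finally, for large $K$, a modulated wideband converter with real mixing functions attains this lower bound exactly.
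\end{abstract}

\section{Introduction}

A spectrum sensing method has to balance prior knowledge against sensitivity to noise. Energy detection assumes almost nothing about the signal but degrades quickly in noise, while matched filtering needs the transmitted waveform. Cyclostationary detection relies only on the spectral correlation created by modulation, which stationary noise lacks \cite{Gardner}. It is therefore attractive for cognitive radio, where weak and unknown transmissions must be found in a wide band.

Such bands are costly to sample at the Nyquist rate. Multicoset sampling \cite{ME09} and the modulated wideband converter (MWC) \cite{ME10} instead fold $N$ spectral slices into $M$ low rate channels. The question is then how small $M$ can be if the cyclic spectrum is to be determined by the channel correlations.

For stationary signals, the correlation matrix of the slices is diagonal. Any full spark sampler then recovers the power spectrum above half the Nyquist rate, or above the Landau rate for sparse signals \cite{CE14}. Sparse ruler designs reduce $M$ to the order of $\sqrt N$ \cite{AL12}, and the theory has been extended to other known linear covariance structures \cite{Romero}. These results do not cover off-diagonal correlations at unknown locations.

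Compressive recovery of the cyclic spectrum is studied in \cite{Tian,AL14,CE17}. The closest work is that of Cohen and Eldar \cite{CE17}, whose model we adopt. Their main theorem gives uniqueness for every full spark sampler with $M>8K/5$, where $K$ is the number of occupied slices. Without sparsity, they state the condition $M>4N/5$. No converse is given, and we know of no later improvement for this model.

A related problem is considered by Dasarathy \emph{et al.} \cite{Dasarathy}. They recover a fixed matrix with a bounded number of nonzero entries per row and column, with high probability, from a random binary sketch with $M=O(\sqrt N\log N)$. Their decoder is efficient. However, the bound grows with $N$, and the sketch is not a multicoset sampler.

In this work, we determine both the number of channels that guarantees recovery for every full spark sampler and the number needed by a well chosen one. Our contributions are the following.
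\begin{itemize}
\item \textbf{Sharp full spark rates} - the factor $8/5$ becomes $4/3$ on the same supports, and $1$ when the whole model of \cite{CE17} is used. The factor $4/5$ becomes $1/2$. The additive constants are sharp as well (Theorems~\ref{th:spark} and~\ref{th:sharp}).
\item \textbf{Explicit multicoset delays} - $\lceil\sqrt{6K}\rceil+9$ channels suffice for every $N$. This is within ten channels of the minimum when $N\ge2K$ (Theorem~\ref{th:chirp}).
\item \textbf{Minimal MWC rate} - for large $K$, the least number of channels with real mixing functions is exactly the least $M$ with $M(M+1)\ge6K$ (Theorem~\ref{th:mwc}).
\end{itemize}

Section~\ref{sec:model} gives the model and Section~\ref{sec:samp} the samplers. The recovery conditions are proved in Section~\ref{sec:rec} and compared in Section~\ref{sec:comp}.

\section{Cyclostationary Multiband Model}\label{sec:model}

\subsection{Multiband Model}

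The input is a real bandlimited signal, made of at most $N_{\rm sig}\ge1$ uncorrelated cyclostationary transmissions and stationary noise. Each transmission has single-sided bandwidth at most $B$. We set $K=2N_{\rm sig}$, so $K$ is even.

The spectrum is cut into $N$ consecutive slices of width $f_s\ge B$, collected in a vector $x(f)$. For $a\in[0,f_s]$ and $f\in[0,f_s-a]$, let
\[
R_x^a(f)=\mathbb E\left[x(f)x^H(f+a)\right].
\]
The $(i,k)$ entry of this matrix is a value of the cyclic spectrum at cyclic frequency $(k-i)f_s+a$. Together, these matrices determine the cyclic spectrum \cite{CE17}.

\subsection{Structure of the Cyclic Spectrum}

Write $k^*=N+1-k$ and $\nu_k=k-(N+1)/2$. The \emph{diagonal band} is the set of positions $(i,k)$ with $|i-k|\le1$. The \emph{anti-diagonal band} is the set with $|i^*-k|\le1$. They share at most five positions, and we denote their union by $\Omega$.

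We call $|\nu_k|$ the \emph{level} of $k$. Each level consists of a pair $\{k,k^*\}$, except for the single central index when $N$ is odd. In these terms,
\begin{equation}\label{eq:levels}
\Omega=\left\{(i,k):\bigl||\nu_i|-|\nu_k|\bigr|\le1\right\}.
\end{equation}
In particular, each row and column of $\Omega$ has at most six positions.

We use three classes $\mathcal S_K\subset\mathcal R_K\subset\mathcal B$ of complex $N\times N$ matrices.
\begin{itemize}
\item $\mathcal B$ contains all matrices supported in $\Omega$.
\item $\mathcal R_K$ contains the matrices with the following two properties. The nonzero rows lie in a set of at most $K$ indices closed under $k\mapsto k^*$. The support of each row is covered by one position from each band.
\item $\mathcal S_K$ contains the matrices $R$ such that both $R$ and $R^T$ lie in $\mathcal R_K$.
\end{itemize}
The class $\mathcal R_K$ is the matrix form of the set $\Sigma_{2K}$, with $K$ active rows, in the main theorem of \cite{CE17}. The class $\mathcal S_K$ adds the same constraints on columns, which are also part of that model (Conclusions 1--4 there).

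Thus $R_x^a(f)\in\mathcal S_K$ for $a\ne0$. For $a=0$, the noise adds a diagonal matrix. In the non sparse case, $K$ is replaced by $N$.

\subsection{Goal}

We seek the least number of channels for which every matrix in a given class is determined by the exact channel correlations. As in the theorem of \cite{CE17}, the support is unknown and each pair $(a,f)$ is treated separately. Our lower bounds refer to this same problem.

\section{Sub-Nyquist Sampling}\label{sec:samp}

Both samplers have $M$ channels of rate $f_s$. Their output spectra satisfy $z(f)=Ax(f)$ for a known $M\times N$ matrix $A$ with columns $a_1,\dots,a_N$. We call $A$ \emph{full spark} if $M\le N$ and any $M$ of its columns are linearly independent. We call it \emph{conjugate symmetric} if $a_{k^*}=\bar a_k$ for all $k$.

\subsection{Multicoset Sampling}

Channel $m$ samples at the times $n/f_s+\tau_m$, $n\in\mathbb Z$. After each output is divided by a known nonzero factor,
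\begin{equation}\label{eq:mc}
A_{mk}=e^{\jj\phi_m\nu_k},\qquad \phi_m=2\pi f_s\tau_m,
\end{equation}
where $\jj^2=-1$. This matrix is conjugate symmetric. In \cite{ME09,CE17}, the delays are multiples of $1/(Nf_s)$. We allow arbitrary real delays, which leaves the total rate $Mf_s$ unchanged.

\subsection{MWC Sampling}

Channel $m$ multiplies the input by a function of period $1/f_s$, and then filters and samples it. We take $N$ odd, as in \cite{ME10}. Then $A_{mk}$ is the Fourier coefficient of index $-\nu_k$ of the $m$th mixing function. Real mixing functions give a conjugate symmetric $A$, and every such $A$ is realized by real trigonometric polynomials.

\section{Cyclic Spectrum Reconstruction}\label{sec:rec}

\subsection{Relation between Samples and Cyclic Spectrum}

The channel correlations are
\[
\mathbb E\left[z(f)z^H(f+a)\right]=AR_x^a(f)A^H.
\]
We say that $A$ \emph{identifies} a class if $R\mapsto ARA^H$ is injective on it. Equivalently, $AXA^H\ne0$ for every nonzero difference $X$ of two members. Multiplying the rows of $A$ by nonzero scalars does not affect this property.

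For $\mathcal R_K$, identification means that the columns of $\bar A\otimes A$ indexed by any union of two admissible supports are independent. This is the conclusion of the main theorem of \cite{CE17}.

\subsection{Recovery Conditions for Full Spark Samplers}

The proof in \cite{CE17} uses Sylvester's rank inequality. We instead isolate a single entry, by the standard device of annihilating a few columns of $A$.

\begin{lemma}\label{lem:isolate}
Let $A$ be full spark and $X_{ik}\ne0$. Let $I$ and $C$ be sets of at most $M-1$ indices each, with $i\notin I$ and $k\notin C$. If every other nonzero entry of $X$ lies in a row from $I$ or a column from $C$, then $AXA^H\ne0$.
\end{lemma}
\begin{proof}
By full spark, there is $u$ with $u^Ha_i=1$ and $u^Ha_l=0$ for $l\in I$. Likewise, there is $v$ with $a_k^Hv=1$ and $a_l^Hv=0$ for $l\in C$. Then $u^HAXA^Hv=X_{ik}$.
\end{proof}

\begin{theorem}\label{th:spark}
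Every full spark $M\times N$ matrix identifies
\begin{enumerate}
\item[(a)] $\mathcal R_K$, if $M\ge(4K+2)/3$;
\item[(b)] $\mathcal S_K$, if $M\ge K+2$;
\item[(c)] $\mathcal B$, if $M\ge(N+7)/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $X=R-R'\ne0$, with $R,R'$ in the class. We say that row $l$ \emph{meets} column $k$ if $X_{lk}\ne0$.

(a) For each nonzero row $l$ of $X$, let $w_l\in\{1,2\}$ count the matrices among $R,R'$ whose $l$th row is nonzero. Then $\sum_lw_l\le2K$, and row $l$ meets at most $2w_l$ columns. Since $K\ge2$ is even, the hypothesis gives $M\ge\min(6,2K)\ge4$.

Fix $X_{ik}\ne0$. Choose a maximal set $P$ of nonzero rows such that $i\in P$, no other row of $P$ meets column $k$, and
\[
w(P):=\sum_{l\in P}w_l\le\lfloor M/2\rfloor .
\]
The set $\{i\}$ qualifies, so $P$ exists. Let $I$ contain the nonzero rows outside $P$, and let $C$ contain the columns other than $k$ met by $P$. Then $|C|\le2w(P)-1\le M-1$.

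If every row of $I$ meets column $k$, then $|I|\le\min(6,2K)-1\le M-1$. Otherwise, maximality gives $l\in I$ with $w(P)+w_l\ge\lfloor M/2\rfloor+1$. Hence
\[
|I|\le1+2K-w(P)-w_l\le2K-\lfloor M/2\rfloor\le M-1,
\]
because $\lfloor3M/2\rfloor\ge2K+1$. Lemma~\ref{lem:isolate} applies in both cases.

(b) Fix $X_{ik}\ne0$. Exchanging $R$ and $R'$ if needed, assume $R_{ik}\ne0$. Define
\begin{align*}
I&=\{l:\text{row $l$ of $R$ is nonzero, or }R'_{lk}\ne0\}\setminus\{i\},\\
C&=\{l:\text{column $l$ of $R'$ is nonzero, or }R_{il}\ne0\}\setminus\{k\}.
\end{align*}
Both sets have at most $K+1$ elements. Apart from position $(i,k)$, a nonzero entry of $R$ is covered by $I$ if it lies outside row $i$, and by $C$ otherwise. A nonzero entry of $R'$ is covered by $C$ if it lies outside column $k$, and by $I$ otherwise. Lemma~\ref{lem:isolate} applies.

(c) Since $M\le N$, we have $M\ge7$. Let $\ell$ be the lowest level of a nonzero row or column of $X$. Replacing $X$ by $X^H$ if needed, choose $X_{ik}\ne0$ with $|\nu_i|=\ell$. By (\ref{eq:levels}), row $i$ meets at most four columns, and $|\nu_k|\le\ell+1$.

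Put $h=\lceil(N-M)/2\rceil$, let $T$ contain the $2h$ indices in the $h$ highest levels, and set
\[
P=\{i\}\cup\{l\in T:|\nu_l|\ge\ell+3\}.
\]
Only row $i$ of $P$ meets column $k$. Altogether, $P$ meets at most $4+(2h+2)\le N-M+7\le M$ columns. Define $I$ and $C$ from $P$ as in (a), so that $|C|\le M-1$.

If all levels in $T$ are at least $\ell+3$, then $|I|\le N-2h-1\le M-1$. Otherwise, $P$ contains every index of level at least $\ell+3$. Then $I$ lies in the levels $\ell,\ell+1,\ell+2$ and excludes $i$, so $|I|\le5$. Lemma~\ref{lem:isolate} completes the proof.
\end{proof}

To show that these conditions are sharp, we need full spark matrices with prescribed column sums.

\begin{lemma}\label{lem:groups}
Let $[y_1,\dots,y_r]$ be a full spark $h\times r$ matrix, and let $M<b(h+1)$ and $M\le N$. Fix $r$ disjoint groups of $b$ column indices. At some other indices, prescribe columns of which any $M$ or fewer are independent. Then there are a full spark $A$ with these columns and an $M\times h$ matrix $G$ such that, for each $q$, the columns in group $q$ sum to $Gy_q$.
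\end{lemma}
\begin{proof}
Take as variables $G$, the unused columns, and $b-1$ columns of each group. The last column of each group is then determined by the sum.

Any $M$ indices contain at most $h$ complete groups. The corresponding $y_q$ are independent, so their images $Gy_q$ can be chosen arbitrarily. Thus the unprescribed columns among these $M$ can take arbitrary values, and the associated minor is a nonzero polynomial in the variables. Choose a point where none of these finitely many polynomials vanishes.
\end{proof}

\begin{theorem}\label{th:sharp}
There is a full spark $M\times N$ matrix that fails to identify
\begin{enumerate}
\item[(a)] $\mathcal R_K$, if $M<(4K+2)/3$ and $N\ge6K$;
\item[(b)] $\mathcal S_K$, if $M<K+2$ and $N\ge2K$;
\item[(c)] $\mathcal S_N$, and hence $\mathcal B$, if $M\le4\lfloor N/8\rfloor+3$ and $N\ge8$.
\end{enumerate}
\end{theorem}
\begin{proof}
Left multiplication by a generic matrix with fewer rows preserves both full spark and failure. We may therefore take the largest allowed $M$ in each case. Write $v_h(t)=(1,t,\dots,t^{h-1})^T$, and fix distinct real numbers $t_1,t_2,\dots$.

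(a) Put $h=\lfloor M/2\rfloor$ and $r=M+h\le2K$. The $M\times h$ Hankel matrices form a space of dimension $r-1$, so there is a nontrivial relation
\[
\sum_{q=1}^r\beta_qv_M(t_q)v_h(t_q)^T=0.
\]
Choose $K$ disjoint triples of consecutive two-element levels. In each triple, pair one middle index with the lower level and the other with the upper level. This gives $2K$ pairs, each made of an index and a group of size two. Use $r$ of them.

Prescribe the column $v_M(t_q)$ at the $q$th index, and apply Lemma~\ref{lem:groups} with $b=2$ and $y_q=v_h(t_q)$. Let $X$ equal $\beta_q$ at the two positions joining the $q$th index to its group, and zero elsewhere. Then
\[
AXA^H=\sum_q\beta_qv_M(t_q)v_h(t_q)^TG^H=0.
\]
Splitting the triples into two halves writes $X$ as a difference of two members of $\mathcal R_K$.

(b) Take the $M=K+1$ consecutive cosets $c=-K/2,\dots,K/2$, so that $A_{ck}=e^{\jj c\theta_k}$ with $\theta_k=2\pi\nu_k/N$. This is a Vandermonde matrix with distinct nodes, up to column scaling, and is therefore full spark.

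Choose $K$ indices with $\theta_k\in(0,\pi)$, and let $x_k=e_k-e_{k^*}$, where $e_k$ is the $k$th standard basis vector. The $(c,c')$ entry of $Ax_kx_k^HA^H$ is $4\sin(c\theta_k)\sin(c'\theta_k)$. This equals $\sin^2\theta_k$ times a polynomial in $\cos\theta_k$ of degree at most $K-2$, whose coefficients depend only on $c,c'$. The $K$ matrices therefore span a space of dimension at most $K-1$.

Hence some nonzero $X=\sum_k\beta_kx_kx_k^H$ satisfies $AXA^H=0$. Splitting the sum into two halves writes $X$ as a difference of two members of $\mathcal S_K$.

(c) Put $h=\lfloor N/8\rfloor$ and $y_q=v_h(t_q)$. As in (a), there is a nontrivial relation $\sum_{q=1}^{2h}\beta_qy_qy_q^T=0$. Apply Lemma~\ref{lem:groups} with $b=4$ to $2h$ groups, each made of two consecutive levels.

Let $X$ equal $\beta_q$ on the $4\times4$ principal block of group $q$, and zero elsewhere. Then $AXA^H=G(\sum_q\beta_qy_qy_q^T)G^H=0$. The entries of $X$ within a level form one member of $\mathcal S_N$, and the entries between levels form another.
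\end{proof}

Parts (a) and (b) of Theorem~\ref{th:spark} are thus exact for large $N$, and part (c) is exact whenever $8$ divides $N$. The example with $N=8$ and $M=7$ also shows that the non sparse condition $M>4N/5$ of \cite{CE17} needs an exception for small $N$.

\subsection{Recovery Conditions for Multicoset Sampling}

Theorem~\ref{th:sharp} concerns the worst full spark sampler. We now turn to the best samplers, starting with a lower bound. Let $J$ be the permutation matrix of $k\mapsto k^*$. For conjugate symmetric $A$,
\begin{equation}\label{eq:flip}
AXA^H=A(XJ)A^T.
\end{equation}

\begin{lemma}\label{lem:lower}
Let $N\ge2K$. If a conjugate symmetric $A$ identifies $\mathcal S_K$, then $M(M+1)\ge6K$.
\end{lemma}
\begin{proof}
Choose $K$ two-element levels. The complex symmetric matrices $Y$ supported on their $2\times2$ principal blocks form a space of dimension $3K$. Each $YJ$ is a difference of two members of $\mathcal S_K$. By (\ref{eq:flip}), $Y\mapsto AYA^T$ must be injective on this space. Its values are symmetric, so $3K\le M(M+1)/2$.
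\end{proof}

This bound is nearly attained by the delays
\begin{equation}\label{eq:delays}
\tau_m=\frac{m+\sqrt2\,m^2}{2\pi f_s},\qquad m=1,\dots,M,
\end{equation}
which may be reduced modulo $1/f_s$. The combination of a linear and a quadratic term follows the idea behind the Sidon sets of Erd\H{o}s and Tur\'an \cite{ET}. The proof compares leading terms, as in tropical approaches to interpolation \cite{Draisma}.

\begin{lemma}\label{lem:chirp}
Let $A$ be given by (\ref{eq:mc}) and (\ref{eq:delays}), with $M\ge4$. Let $E\subset\Omega$, and let $E_a$ be its part in the anti-diagonal band. If $AXA^H=0$ for some nonzero $X$ supported in $E$, then
\begin{equation}\label{eq:count}
M^2-13M+22\le|E|+|E_a|.
\end{equation}
\end{lemma}
\begin{proof}
By the Lindemann--Weierstrass theorem, exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent. Hence $\zeta=e^{\jj}$ and $\xi=e^{\jj\sqrt2}$ are algebraically independent over $\mathbb Q$. After row scaling, $AXA^H=0$ reads
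\begin{equation}\label{eq:system}
\sum_{(i,k)\in E}X_{ik}\,\zeta^{mi-nk}\xi^{m^2i-n^2k}=0
\end{equation}
for $1\le m,n\le M$.

The coefficients lie in $\mathbb Q(\xi,\zeta)$. We may therefore choose a nonzero solution whose entries are polynomials in $\zeta$ over $\mathbb Q(\xi)$. Shrink $E$ to its support, and put $E_d=E\setminus E_a$. Let $d_{ik}$ and $\beta_{ik}\ne0$ be the degree and leading coefficient of $X_{ik}$.

For a grid point $(m,n)$, write $s=m+n$ and $r=m-n$. Let $L(m,n)$ be the set of positions in $E$ that maximize
\begin{equation}\label{eq:weight}
d_{ik}+mi-nk=d_{ik}+\tfrac s2(i-k)+\tfrac r2(i+k).
\end{equation}
The coefficient of the highest power of $\zeta$ in (\ref{eq:system}) must vanish, so
\begin{equation}\label{eq:lead}
\sum_{(i,k)\in L(m,n)}\beta_{ik}\,\xi^{m^2i-n^2k}=0.
\end{equation}

We use two elementary facts.

\emph{Fact 1.} In a finite family of affine functions, the slope of any maximizer at $t$ is at most the slope of any maximizer at $t'>t$. This follows by adding the two maximality inequalities.

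\emph{Fact 2.} A sum $\sum_{b=1}^h\beta_b\xi^{ui_b}$, with distinct integers $i_b$ and nonzero $\beta_b$, vanishes for at most $h-1$ integers $u$. Indeed, for distinct integers $u_1,\dots,u_h$, the determinant of $[\xi^{u_ci_b}]_{c,b}$ has a unique highest power of $\xi$ by the rearrangement inequality. It is therefore nonzero.

Set aside the $M$ grid points with $r=0$. The remaining points fall into four types.

\emph{Type 1: $L(m,n)$ lies in $E_a$ and $i+k$ is constant on it.} Fix the constant $c\in\{N,N+1,N+2\}$. On this anti-diagonal, (\ref{eq:weight}) equals $d_{ik}+si-nc$. Thus $L(m,n)$ is the set $L_s$ of maximizers of $d_{ik}+si$ among the positions of $E$ with $i+k=c$.

By (\ref{eq:lead}) and Fact 2, the number $m^2+n^2=(s^2+r^2)/2$ takes at most $|L_s|-1$ values at such points with a given $s$. Each value comes from at most two points. By Fact 1, the sets $L_s$ become pairwise disjoint when the position with largest $i$ is removed from each. Summing over $s$ and $c$ gives at most $2|E_a|$ points.

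\emph{Type 2: $L(m,n)$ lies in $E_d$ and $i-k$ is constant on it.} On a fixed diagonal of $E_d$, the set of maximizers depends only on $r$. Fact 2 now applies with $u=m^2-n^2=rs$. For a given $r\ne0$, each value of $u$ comes from at most one point. The same summation gives at most $|E_d|$ points.

\emph{Type 3: $L(m,n)$ meets $E_a$ and $i+k$ is not constant on it.} Then $i+k$ takes values on both sides of one of the four thresholds $N-\frac12$, $N+\frac12$, $N+\frac32$, $N+\frac52$. For fixed $s$, Fact 1 and (\ref{eq:weight}) show that this happens for at most one $r$ per threshold. There are $2M-1$ grid lines of constant $s$, and the lengths $1,2,3$ each occur twice. The number of points is therefore at most $4(2M-1)-12=8M-16$.

\emph{Type 4: $L(m,n)$ lies in $E_d$ and $i-k$ is not constant on it.} Then $i-k$ takes values on both sides of $-\frac12$ or of $\frac12$. By Fact 1, there are at most two such points for each $r\ne0$. The two extreme lines have one point each, so the total is at most $4M-6$.

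Adding the counts gives $M^2\le2|E_a|+|E_d|+13M-22$, which is (\ref{eq:count}).
\end{proof}

\begin{theorem}\label{th:chirp}
For every $N$, the multicoset sampler with delays (\ref{eq:delays}) identifies $\mathcal R_K$ if $M\ge\sqrt{6K}+9$. It identifies $\mathcal B$ if $M\ge3\sqrt N+9$.
\end{theorem}
\begin{proof}
The left side of (\ref{eq:count}) equals $(M-9)^2+5M-59$.

The support $E$ of a difference of two members of $\mathcal R_K$ has $|E|\le4K$. It also has $|E_a|\le2K+5$, since the bands share at most five positions. The first hypothesis gives $M\ge13$, so the left side of (\ref{eq:count}) is at least $6K+6$. Hence (\ref{eq:count}) fails.

For $\mathcal B$, we have $|E|+|E_a|\le9N$. The second hypothesis gives $M\ge12$ and makes the left side exceed $9N$.
\end{proof}

Lemma~\ref{lem:lower} forces $M>\sqrt{6K}-\frac12$, so the first bound is within ten channels of the minimum. Moreover, the relevant minors are trigonometric polynomials in the delays, and we have shown that they are not identically zero. For fixed $N$ and $M$, the theorem thus holds for an open set of delay vectors of full measure. This set contains points of every sufficiently fine grid.

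In \cite{CE17}, noise prevents exact recovery at cyclic frequencies that are multiples of $f_s$, and a second sampling frequency is suggested as a remedy. Our results for $\mathcal B$ have no such exception, since $\mathcal B$ contains all diagonal matrices. In the sparse case, it can be removed at a cost independent of $N$.

\begin{corollary}
Let $M\ge\sqrt{6K}+9$. Use $2M$ channels, with the delays $\tau_m$ of (\ref{eq:delays}) and the delays $\tau_m+1/(Nf_s)$. Then the cyclic spectrum is determined at every nonzero cyclic frequency, whatever the power spectrum of the stationary noise.
\end{corollary}
\begin{proof}
For $a\ne0$, apply Theorem~\ref{th:chirp} to the first $M$ channels. For $a=0$, write $R=R_x^0(f)$. The other channels have matrix $AD$, where $D=\operatorname{diag}(e^{\jj2\pi\nu_k/N})$. Subtracting the two correlation matrices gives $A(DRD^H-R)A^H$.

The $(i,k)$ entry of $DRD^H-R$ is $(e^{\jj2\pi(i-k)/N}-1)R_{ik}$, and the factor vanishes exactly when $i=k$. This matrix therefore lies in $\mathcal R_K$. Theorem~\ref{th:chirp} determines it, and with it all off-diagonal entries of $R$.
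\end{proof}

\subsection{Recovery Conditions for the MWC}

The MWC has enough free parameters to meet Lemma~\ref{lem:lower} exactly. In view of (\ref{eq:flip}), we study the map $Y\mapsto AYA^T$. For the next two lemmas, the entries of $A$ are algebraically independent over $\mathbb Q$.

Let $\mathcal V_+$, $\mathcal V_-$ and $\mathcal V_0$ be the spaces of symmetric, skew-symmetric and all complex $M\times M$ matrices. Given $E\subset\Omega$ and one of these spaces $\mathcal V$, consider the equations
\begin{equation}\label{eq:dual}
a_u^TZa_v=0,\qquad (u,v)\in E,
\end{equation}
in the unknown $Z\in\mathcal V$. On $\mathcal V_\pm$ we regard the pairs as unordered, and on $\mathcal V_-$ we discard those with $u=v$. Let $e$ be the resulting number of equations and $g$ the dimension of the solution space.

The equations are independent if and only if $g\le\dim\mathcal V-e$. Equivalently, $Y\mapsto AYA^T$ is injective on the matrices of the corresponding symmetry type supported on these pairs.

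We count constraints one column at a time, in the spirit of the sequential construction of orthogonal representations in \cite{LSS}. The symmetric case is closely related by duality to graph rigidity \cite{BDGGL}, where complements of graphs of degree at most two are treated in \cite{HMN}. Our application requires the non symmetric case.

Order the indices by level, breaking ties arbitrarily, and denote this order by $\prec$. By (\ref{eq:levels}), an index is paired in $\Omega$ with at most five others, of which at most three precede it.

Let $Z$ be a \emph{generic solution} of (\ref{eq:dual}). That is, choose a basis of solutions over $\mathbb Q(A)$ and combine it with coefficients algebraically independent over $\mathbb Q(A)$. Write $\td(U\mid V)$ for the transcendence degree of $\mathbb Q(U,V)$ over $\mathbb Q(V)$, and set
\[
\delta_v=M-\td\left(a_v\mid Z,\ (a_u)_{u\prec v}\right).
\]
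Then $\td(Z\mid A)=g$ and $\td(A\mid Z)=MN-\sum_v\delta_v$. Computing $\td(A,Z)$ in two orders gives
\begin{equation}\label{eq:td}
\td(Z)=g+\sum_v\delta_v.
\end{equation}

\begin{lemma}\label{lem:high}
The equations (\ref{eq:dual}) are independent in each of the following cases:
\begin{enumerate}
\item[(i)] $\mathcal V=\mathcal V_\pm$ and $\rank Z\ge8$;
\item[(ii)] $\mathcal V=\mathcal V_0$ and $\rank(\lambda Z+\mu Z^T)\ge16$ for all $(\lambda,\mu)\ne(0,0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
An equation joining $v$ to some $u\prec v$ is linear in $a_v$, with coefficient vector $Za_u$ or $Z^Ta_u$. For each $v$, list these equations in the order of $u$. The list has length at most three in case (i) and six in case (ii).

Call an equation \emph{redundant} if its coefficient vector is in the span of those listed before it. Assign each redundant equation to its earlier index $u$. Assign every other equation, including one with $u=v$, to its later index $v$. We claim that each index $u$ receives at most $\delta_u$ equations.

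Suppose first that $u$ receives a redundant equation. The linear dependence has the form $Pa_u=b$. Here $P=\pm Z$ in case (i), and $P$ is a nontrivial combination of $Z,Z^T$ in case (ii). Both $P$ and $b$ are defined over the field generated by $Z$, the columns preceding $a_u$, and the coefficients of the dependence. There are at most two such coefficients in case (i) and five in case (ii). Hence $\delta_u\ge8-2=6$ in case (i), and $\delta_u\ge16-5=11$ in case (ii). These numbers bound the total number of equations involving $u$.

Otherwise, $u$ receives $h$ independent linear equations in $a_u$, and possibly the equation $a_u^TZa_u=0$. The latter does not occur on $\mathcal V_-$. When it occurs, $\rank(Z+Z^T)>2h$ by hypothesis. A quadratic form of rank above $2h$ cannot vanish on a subspace of codimension $h$, so this equation lowers the dimension by one more. This proves the claim.

It follows that $\sum_v\delta_v\ge e$. Since $\td(Z)\le\dim\mathcal V$, (\ref{eq:td}) gives $g\le\dim\mathcal V-e$.
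\end{proof}

\begin{lemma}\label{lem:sym}
If $M\ge84$ and $\mathcal V=\mathcal V_\pm$, then $g=\max(0,\dim\mathcal V-e)$.
\end{lemma}
\begin{proof}
We may delete equations, or add equations on new outer levels with new algebraically independent columns. It thus suffices to show that $g=0$ when $e=\dim\mathcal V$.

Suppose that $g>0$. Then $Z\ne0$, and Lemma~\ref{lem:high} gives $\rank Z\le7$. Symmetric matrices of rank at most $7$ form a variety of dimension $7M-21$. Skew-symmetric ones have rank at most $6$ and form a variety of dimension $6M-21$. Hence $\td(Z)\le7M-21$.

The unordered pairs of $\Omega$ split into six families, each made of mutually disjoint pairs. One family has the pairs $u=v$, and one has the other pairs within a level. Between two consecutive levels the pairs form two matchings, and alternating along the levels gives four more families.

Thus at least $e/6$ equations involve mutually disjoint sets of columns. Each is a nonzero polynomial relation among its columns over $\mathbb Q(Z)$. Therefore
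\[
\sum_v\delta_v\ge\frac e6\ge\frac{M(M-1)}{12}\ge7(M-1),
\]
which contradicts (\ref{eq:td}).
\end{proof}

\begin{theorem}\label{th:mwc}
If $M\ge84$ and $M(M+1)\ge6K$, then almost every conjugate symmetric $M\times N$ matrix identifies $\mathcal R_K$.
\end{theorem}
\begin{proof}
If $X$ is a difference of two members of $\mathcal R_K$, then $XJ$ is supported in a set $E\subset\Omega$ of at most $4K$ positions. At most $2K$ of them are diagonal, since $X$ has at most $2K$ nonzero rows. There are finitely many such $E$. For each one, injectivity of $Y\mapsto AYA^T$ is the nonvanishing of some minor, which is a polynomial in the entries of $A$.

The conjugate symmetric matrices have a real basis that is also a complex basis of $\mathbb C^{M\times N}$. A nonzero polynomial is therefore nonzero almost everywhere on them. By (\ref{eq:flip}), it suffices to prove injectivity on each $E$ when $A$ has algebraically independent entries.

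Suppose that $AYA^T=0$ for a nonzero $Y$ supported in $E$. If $Y$ were symmetric, it would involve at most $(4K+2K)/2=3K\le\dim\mathcal V_+$ unordered pairs. If it were skew-symmetric, it would involve at most $2K\le\dim\mathcal V_-$ pairs. Lemma~\ref{lem:sym} excludes both.

Hence $Y+Y^T$ and $Y-Y^T$ are both nonzero, and both are mapped to zero. The equations (\ref{eq:dual}) for $E$ are thus dependent on $\mathcal V_+$ and on $\mathcal V_-$. By Lemma~\ref{lem:sym}, they have no nonzero symmetric or skew-symmetric solution.

Now take $\mathcal V=\mathcal V_0$. The equations are dependent here too, so
\begin{equation}\label{eq:glow}
g\ge M^2-4K+1\ge\tfrac13M(M-2)+1.
\end{equation}
By Lemma~\ref{lem:high}, the generic solution $Z$ has a combination $P=\lambda Z+\mu Z^T$ of rank at most $15$. We may take one of $\lambda,\mu$ equal to $1$.

The kernel of $W\mapsto\lambda W+\mu W^T$ is $0$, $\mathcal V_+$ or $\mathcal V_-$. This map is therefore injective on the solutions of (\ref{eq:dual}), and $Z$ is the unique solution of a linear system over $\mathbb Q(A,\lambda,\mu,P)$. Matrices of rank at most $15$ form a variety of dimension $15(2M-15)$, so
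\[
g=\td(Z\mid A)\le1+15(2M-15).
\]
Together with (\ref{eq:glow}), this gives $M^2-92M+675\le0$, which is false for $M\ge84$.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $K\ge1164$, and let $N>2K$ be odd. The least number of channels of an MWC with real mixing functions that identifies $\mathcal S_K$, or $\mathcal R_K$, is
\[
M_{\min}=\left\lceil\frac{\sqrt{24K+1}-1}{2}\right\rceil .
\]
\end{corollary}
\begin{proof}
This is the least $M$ with $M(M+1)\ge6K$. It is at least $84$, since $83\cdot84<6K$. Apply Lemma~\ref{lem:lower} and Theorem~\ref{th:mwc}.
\end{proof}

\section{Comparison of Sampling Rates}\label{sec:comp}

Take $f_s=B$, so that $f_{\rm Landau}=KB$ and $f_{\rm Nyq}=NB$. For sparse signals, the rate $\frac85f_{\rm Landau}$ of \cite{CE17} is replaced by $f_{\rm Landau}+2B$ for every full spark sampler. With the delays (\ref{eq:delays}), it is replaced by at most
\[
\sqrt{6Bf_{\rm Landau}}+10B.
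\]

Without sparsity, the rate $\frac45f_{\rm Nyq}$ is replaced by at most $\frac12f_{\rm Nyq}+4B$ and $3\sqrt{Bf_{\rm Nyq}}+10B$, respectively. In these two cases, least squares performs the recovery, because $\mathcal B$ is a linear space.

Table~\ref{tab:rates} evaluates the sparse bounds. The full spark guarantee is the best one for small $K$, and the designed samplers are better as $K$ grows.

\begin{table}[h]
\centering
\caption{Number of channels for $N>2K$}\label{tab:rates}
\begin{tabular}{lrrrr}
\hline
$K$ & 6 & 20 & 100 & 1200\\
\hline
Cohen and Eldar \cite{CE17} & 10 & 33 & 161 & 1921\\
Any full spark matrix, $\mathcal R_K$ & 9 & 28 & 134 & 1601\\
Any full spark matrix, $\mathcal S_K$ & 8 & 22 & 102 & 1202\\
Delays (\ref{eq:delays}) & 15 & 20 & 34 & 94\\
MWC, Corollary~\ref{cor:exact} & -- & -- & -- & 85\\
Lower bound, Lemma~\ref{lem:lower} & 6 & 11 & 24 & 85\\
\hline
\end{tabular}
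\end{table}

\section{Conclusion}

Under the full spark hypothesis alone, the cyclic spectrum can be recovered at the rates known for the power spectrum, up to a few channels, and these rates are sharp. With a well chosen sampler, $\sqrt{6K}+O(1)$ channels are necessary and sufficient, both for multicoset sampling with free delays and for the MWC with real mixing functions. For the MWC, the minimum is determined exactly when $K$ is large.

Like the theorem they improve, these are uniqueness results for exact correlations. We have not bounded the sensitivity to estimation errors or given an efficient decoder at the sparse thresholds. The minimal number of channels for delays restricted to the Nyquist grid also remains open.

\end{document}
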